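# On the continuous time limit of Metropolis type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Markov process on a Polish space, with transition kernels $P_t$, which is continuous in probability when started from a target law $\pi$. Diaconis and Miclo proposed to define the continuous time Metropolis algorithm as the $\pi$-reversible process of least trajectorial relative entropy with respect to $X$. We prove that whenever this entropy can be made finite, the actual Metropolis–Hastings chain with proposal $P_t$, started from $\pi$ and run at rate $1/t$, converges as $t\to0$. No smoothness, symmetry or knowledge of the generator is required. Among the $\pi$-reversible Markov processes of finite entropy whose likelihood ratio with respect to $X$ never jumps upward, the limit is the unique entropy minimizer and has the largest Dirichlet form. This extends the Billera–Diaconis characterization, in entropic form, to general processes. In particular, the random walk and preconditioned Crank–Nicolson algorithms converge to Langevin diffusions for every target of finite Fisher information. The hypothesis amounts to a bound $O(t)$ on a squared Hellinger distance, and no bound of larger order suffices. The proof decomposes the acceptance rule into self-adjoint semigroups built from time reversal.

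*Key words and phrases.* Metropolis algorithms, scaling limits, relative entropy minimization, time reversal, Dirichlet forms.

## 1. Introduction

The Metropolis algorithm (Metropolis et al., 1953; Hastings, 1970) corrects an exploratory Markov kernel by random rejections, so that a prescribed law $\pi$ becomes reversible. On a finite set, its continuous time version replaces a generator $L$ by

$$L_\pi(x,y):=\min\Big\{L(x,y),\frac{\pi(y)}{\pi(x)}L(y,x)\Big\},\qquad x\ne y.$$

By the argument of Billera and Diaconis (2001), $L_\pi$ is the closest point to $L$, for an $\ell^1$ distance, among the $\pi$-reversible generators whose jump rates do not exceed those of $L$.

This description has no evident meaning for a diffusion. Diaconis and Miclo (2009) therefore proposed to minimize the relative entropy of trajectories. They solved the problem for finite chains and for smooth diffusions on compact manifolds, sketched it for jump-diffusions, and left general processes aside. Their minimizer is the Langevin diffusion in the second case. In the first it involves a geometric mean in place of the minimum, and $L_\pi$ is only recovered through a limit of other entropies.

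Two questions thus arise for a general exploratory process. Does the algorithm itself have a continuous time limit? If so, which variational problem does the limit solve? We answer both whenever the problem of Diaconis and Miclo has a finite value.

Let $S$ be a Polish space, $\pi$ a probability measure on $S$, and $(P_t)_{t\ge0}$ a semigroup of Markov kernels with $P_0$ the identity. Let $\mathbb P^x$ be the law on $S^{\mathbb R_+}$ of the corresponding process $X$ started at $x$, and put $\mathbb P:=\int\pi(dx)\mathbb P^x$. Our only standing assumption is that $X$ is continuous in probability under $\mathbb P$. A subscript $t$ denotes the restriction of a law to the time interval $[0,t]$.

Let $\mathcal L(\pi)$ be the set of laws of stationary reversible Markov processes with marginal $\pi$. The discrepancy of $\mathbb Y\in\mathcal L(\pi)$ is

$$\widetilde d(\mathbb Y):=\mathrm{Ent}(\mathbb Y_t|\mathbb P_t)/t,$$

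which does not depend on $t>0$, by the Markov property.

Put $\mu_t(dx,dy):=\pi(dx)P_t(x,dy)$. The Hastings ratio $r_t(x,y)$ is the density of $\mu_t(dy,dx)$ with respect to $\mu_t(dx,dy)$. Here and below, "density" refers to the absolutely continuous part. The failure of detailed balance is measured by

$$h(t):=1-\int\sqrt{r_t}\,d\mu_t .$$

Our hypothesis can be read in two ways.

**Proposition 1.1.** *The limit $I:=\lim_{t\to0}h(t)/t$ exists in $[0,\infty]$ and equals $\inf_{\mathbb Y\in\mathcal L(\pi)}\widetilde d(\mathbb Y)$.*

An *acceptance rule* is a Lipschitz function $a:\mathbb R_+\to[0,1]$ with $a(1)>0$ and $a(r)=ra(1/r)$ for $r>0$. The Metropolis rule is $\min(1,r)$ and Barker's rule is $r/(1+r)$. The associated chain $(\xi^t_n)_{n\ge0}$ proposes from $x$ a point $y$ of law $P_t(x,\cdot)$, and moves there with probability $a(r_t(x,y))$. It is $\pi$-reversible (Tierney, 1998). We set

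$$Y^t_s:=\xi^t_{\lfloor s/(a(1)t)\rfloor},\qquad s\ge0 .$$

Finally, let $\mathcal D$ be the algebra of bounded Borel functions $f$ such that $\mathbb E[(f(X_t)-f(X_0))^2]=O(t)$ as $t\to0$.

**Theorem 1.2.** *Assume $I<\infty$ and let $a$ be an acceptance rule. For every $f\in\mathcal D$ the limit*

$$\lim_{t\to0}\frac1{2a(1)t}\int(f(y)-f(x))^2\,a(r_t(x,y))\,\mu_t(dx,dy)$$

*exists. Its closure is the Dirichlet form of a law $\mathbb Q^a\in\mathcal L(\pi)$. If $\xi^t_0$ has law $\pi$, the finite-dimensional distributions of $Y^t$ converge to those of $\mathbb Q^a$ as $t\to0$. If $X$ has càdlàg trajectories, the convergence holds in the Skorokhod topology.*

To identify the limit, we need a substitute for the constraint on jump rates. If $\widetilde d(\mathbb Y)<\infty$, the martingale $Z_t:=d\mathbb Y_t/d\mathbb P_t$ has a càdlàg version (Lemma 4.2). We call $\mathbb Y$ *dominated* if, $\mathbb Y$-almost surely, $Z$ has no upward jump. Let $\mathcal L(\pi,X)$ be the set of dominated laws in $\mathcal L(\pi)$ with finite discrepancy. For a finite chain with generator $M$, a jump from $x$ to $y$ multiplies $Z$ by $M(x,y)/L(x,y)$, so this is exactly the constraint of Billera and Diaconis.

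**Theorem 1.3.** *Assume $I<\infty$ and let $\mathbb Q$ be the limit for the Metropolis rule. Then $\mathbb Q\in\mathcal L(\pi,X)$ and $I\le\widetilde d(\mathbb Q)\le2I$. Furthermore:*

1. *$\mathbb Q$ is the unique minimizer of $\widetilde d$ on $\mathcal L(\pi,X)$.*
2. *The Dirichlet form of any element of $\mathcal L(\pi,X)$ is bounded above by that of $\mathbb Q$.*

The second assertion is a continuous time form of the theorem of Peskun (1973). For diffusions, the constraint and the choice of rule both become irrelevant.

**Corollary 1.4.** *Assume that $I<\infty$ and that every $\mathbb P$-martingale of the filtration of $X$ has a continuous version. Then exactly one element of $\mathcal L(\pi)$ has finite discrepancy, and it equals $\mathbb Q^a$ for every acceptance rule $a$.*

Two classical proposals are covered.

- *Random walk.* $X$ is Brownian motion on $\mathbb R^d$, $m$ is Lebesgue measure and $D:=\nabla$.
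- *Preconditioned Crank–Nicolson.* $X$ solves $dX=-\frac12X\,dt+C^{1/2}dW$ on a separable Hilbert space, with $C$ positive definite and of trace class. Here $m:=\mathcal N(0,C)$ and $D:=C^{1/2}\nabla$.

In both cases let $L$ be the generator of $X$. Test functions are the $C_c^\infty$ functions of all coordinates in the first case, and of finitely many coordinates in an eigenbasis of $C$ in the second.

**Corollary 1.5.** *In these two situations, let $\pi=\rho m$ with $\sqrt\rho\in H^1(m)$. For every acceptance rule, the stationary processes $Y^t$ converge in the Skorokhod topology to one $\pi$-reversible diffusion, whose generator acts on test functions as*

$$Lf+\tfrac12\langle D\ln\rho,Df\rangle .$$

*On $\mathbb R^d$ the limit is unchanged if a bounded measurable drift is added to $X$.*

The density may vanish, be unbounded or be discontinuous. Our last result shows that the hypothesis $h(t)=O(t)$ is sharp as a condition on the size of $h$.

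**Theorem 1.6.** *Let $\omega:(0,1]\to[1,\infty)$ tend to infinity at $0$. There are a reversible càdlàg Markov process on a compact space and a target $\pi$ such that $h(t)\le t\,\omega(t)$ for $t\le1$, but the finite-dimensional distributions of the stationary Metropolis processes $Y^t$ do not converge.*

Langevin limits in fixed dimension go back to Gelfand and Mitter (1991). They were extended to other rules by Choi (2019) and Livingstone, Vasdekis and Zanella (2025), to Metropolized integrators by Bou-Rabee, Donev and Vanden-Eijnden (2014), and to Hilbert spaces by Pillai, Stuart and Thiéry (2014). These works use explicit proposals and expand the Hastings ratio under regularity assumptions on the target. Zanella, Bédard and Kendall (2017) brought the form convergence of Mosco (1994) into the subject, in the different regime where the dimension grows. The variational side was developed on finite spaces by Wolfer and Watanabe (2021) and Choi and Wolfer (2023). When $X$ is itself reversible, its absolutely continuous reversible transforms were studied by Fitzsimmons (1997) and Chen et al. (2004). We know of no earlier convergence theorem for a general exploratory process. Our results do not cover Euler proposals, or targets with hard walls for a Brownian proposal, and they give no rate.

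In our setting there is no formula for $r_t$ to expand. We use instead the likelihood ratio $R_t$ between a trajectory and its time reversal. Tilting $X$ by $R_t^z$ and by $R_t^{1-z}$ gives transposed semigroups, which is the symmetry behind the fluctuation theorem of Lebowitz and Spohn (1999). On the line $\mathrm{Re}\,z=1/2$ these semigroups are therefore self-adjoint, and their approximate forms are monotone in $t$. Every acceptance rule can be approximated by combinations of the corresponding powers.

Section 2 constructs these semigroups and Section 3 proves Theorem 1.2. Proposition 1.1 and Theorem 1.3 are proved in Section 4, and the remaining statements in Section 5. An appendix contains the passage from forms to chains.

## 2. Time reversal and self-adjoint semigroups

We endow $S^{[0,t]}$ with the product $\sigma$-field. The shifts are denoted $\vartheta_t$, the reversal of $[0,t]$ is $\iota_t$, and a star denotes the image of a measure under $\iota_t$. Let $R_t$ be a finite version of the density of $\mathbb P_t^*$ with respect to $\mathbb P_t$, and put

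$$\Sigma_t:=\ln R_t,\qquad \mathbb G_t:=\sqrt{R_t}\,\mathbb P_t,\qquad H(t):=1-\mathbb G_t[1].$$

With $\lambda_t:=(\mathbb P_t+\mathbb P_t^*)/2$, there is a variable $U_t\in[-1,1]$, odd under reversal, such that

$$\mathbb P_t=(1-U_t)\lambda_t,\qquad \mathbb P^*_t=(1+U_t)\lambda_t,\qquad \mathbb G_t=\sqrt{1-U_t^2}\,\lambda_t .$$

Thus $\mathbb G_t^*=\mathbb G_t$, and $\Sigma_t$ is odd $\mathbb G_t$-almost everywhere. The quantities of the introduction correspond to $u_t:=\lambda_t[U_t\,|\,X_0,X_t]$:

$$r_t(X_0,X_t)=\frac{1+u_t}{1-u_t}\quad \mathbb P\text{-a.s.},\qquad h(t)=\lambda_t\Big[1-\sqrt{1-u_t^2}\Big].$$

For another initial law $m$, we define $\mathbb P^m$ and $R_t^m$ in the same way.

**Lemma 2.1.** *For $s,t>0$ we have $R^m_t\,(R^m_s\circ\vartheta_t)\le R^m_{t+s}$, $\mathbb P^m$-almost surely, with equality if $mP_s\ll m$.*

*Proof.* Let $\mathbb M$ be the following law on $S^{[0,t+s]}$. The point $X_t$ has law $m$, and two conditionally independent copies of the process leave from it, one backward and one forward in time. Let $p,q,p^*$ be the densities of $\mathbb P^m_{t+s}$, $\mathbb M$, $(\mathbb P^m_{t+s})^*$ with respect to their sum.

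The first two laws have the same conditional distribution given the trajectory on $[0,t]$, so $q/p=R_t^m$ on $\{p>0\}$. The last two have the same conditional distribution given the trajectory on $[t,t+s]$, so $p^*/q=R^m_s\circ\vartheta_t$ on $\{q>0\}$. This proves equality where $R^m_t>0$, and hence the inequality.

The event $\{R_t^m=0\}$ coincides $\mathbb P^m$-almost surely with an event $N$ of $[0,t]$ which is negligible for $(\mathbb P^m_t)^*$. The restriction of $(\mathbb P^m_{t+s})^*$ to $[0,t]$ is $(\mathbb P_t^{mP_s})^*$. If $mP_s\ll m$, it gives no mass to $N$, and so $R^m_{t+s}=0$ on $N$. $\square$

For $\theta\in\mathbb R$ and real $f,g\in L^2(\pi)$, define the symmetric form

$$\mathcal A^\theta_t(f,g):=\frac1t\Big(\pi[fg]-\mathbb G_t\big[f(X_0)g(X_t)\cos(\theta\Sigma_t)\big]\Big).$$

For any bilinear form we abbreviate $\mathcal A(f,f)$ to $\mathcal A(f)$.

**Proposition 2.2.** *Each $\mathcal A_t^\theta$ is a bounded nonnegative form on $L^2(\pi)$, and $t\mapsto\mathcal A_t^\theta(f)$ is nonincreasing.*

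*Proof.* Let $\mathbb T$ be the set of positive elements of a countable $\mathbb Q$-vector space containing the two times to be compared. Let $m$ be a mixture, with positive weights, of $\pi$ and of the laws $\pi P_t$, $t\in\mathbb T$. Then $mP_t\ll m$ for $t\in\mathbb T$, and $\pi=\rho m$ for some $\rho$.

Put $z:=1/2+i\theta$, with the convention $0^z=0$. On the complex space $L^2(m)$ define

$$S_tF(x):=\mathbb E^x\big[(R^m_t)^zF(X_t)\big],\qquad t\in\mathbb T.$$

This is a contraction, because

$$m[|S_tF|^2]\le\mathbb E^m\big[R^m_t|F(X_t)|^2\big]\le(\mathbb P_t^m)^*\big[|F(X_t)|^2\big]=m[|F|^2].$$

It is self-adjoint, since reversal preserves $\sqrt{R_t^m}\,\mathbb P^m_t$ and conjugates $(R^m_t)^{i\theta}$. Lemma 2.1 and the Markov property give $S_{t+s}=S_tS_s$.

Consequently $S_t=S_{t/2}^2\ge0$, and $S_t$ is nonincreasing in $t$. The relation $S_s=S_t^{s/t}$ holds for rational $s/t$ by uniqueness of positive roots, and then for all $s,t\in\mathbb T$ by monotonicity. By the spectral theorem, $(1-S_t)/t$ is nonnegative and nonincreasing on $\mathbb T$.

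Finally, $R_t=R_t^m\rho(X_t)/\rho(X_0)$ under $\mathbb P$. Therefore

$$t\,\mathcal A^\theta_t(f)=\big\langle f\rho^z,(1-S_t)(f\rho^z)\big\rangle_{L^2(m)},$$

and $f\mapsto f\rho^z$ is an isometry from $L^2(\pi)$ into $L^2(m)$. $\square$

We next show that, in small time, the endpoints carry nearly all the information about the direction of time.

**Lemma 2.3.** *As $t\downarrow0$, $H(t)/t$ increases to a limit $I\in[0,\infty]$, and $h(t)/t\to I$. If $I<\infty$, then*

$$\lambda_t[u_t^2]\le\lambda_t[U_t^2]\le2It,\qquad \lambda_t[(U_t-u_t)^2]=o(t).\tag{2.1}$$

*Proof.* The first assertion follows from $H(t)/t=\mathcal A^0_t(1)$. The function $1-\sqrt{1-u^2}-u^2/2$ is nonnegative and convex on $[-1,1]$. Hence

$$\lambda_t[U_t^2]\le2H(t),\qquad \lambda_t[(U_t-u_t)^2]\le2(H(t)-h(t)).$$

It remains to prove that $\liminf h(t)/t\ge I$.

The operator $Gf(x):=\int\sqrt{r_t(x,y)}f(y)P_t(x,dy)$ is a self-adjoint contraction of $L^2(\pi)$. Let $\alpha$ be the law of $(X_0,X_t,\dots,X_{nt})$ and $\alpha^*$ its reversal. Iterating the inequality $r_t(x,y)\pi(dx)P_t(x,dy)\le\pi(dy)P_t(y,dx)$ gives $\prod_jr_t(x_{j-1},x_j)\,\alpha\le\alpha^*$. For even $n$, Jensen's inequality for the spectral measure then yields

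$$(1-h(t))^n=\langle1,G1\rangle^n\le\langle1,G^n1\rangle\le\int\sqrt{d\alpha\,d\alpha^*}.\tag{2.2}$$

Recall that $\int\sqrt{d\alpha\,d\beta}=\inf_F(\alpha[F]+\beta[1/F])/2$ for any two laws. On a path space, $F$ may be restricted to continuous cylinder functions bounded away from $0$ and $\infty$.

Fix $s>0$ and such a function $F$ on $S^{[0,s]}$. Let $t\to0$ with $n$ even and $nt\to s$, and move the times on which $F$ depends to the nearest points of $\{0,t,\dots,nt\}$. Continuity in probability and (2.2) give

$$\exp\big(-s\liminf h(t)/t\big)\le(\mathbb P_s[F]+\mathbb P^*_s[1/F])/2 .$$

The infimum of the right side is $1-H(s)\le e^{-H(s)}$. Thus $\liminf h(t)/t\ge H(s)/s$, and we let $s\to0$. $\square$

## 3. Convergence of Metropolis type chains

In this section $I<\infty$. For bounded Borel $f$, write $\Delta f:=f(X_t)-f(X_0)$ and

$$\mathcal B_t(f):=\frac1{2t}\lambda_t[(\Delta f)^2]=\frac1{2t}\mathbb E[(\Delta f)^2].$$

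Let $\mathcal C$ be the space of even continuous functions on $[-1,1]$ vanishing at $\pm1$, with the uniform norm. For $A\in\mathcal C$ put

$$\mathcal E_t^A(f,g):=\frac1{2t}\lambda_t[\Delta f\,\Delta g\,A(U_t)],\qquad e_t^A(f,g):=\frac1{2t}\lambda_t[\Delta f\,\Delta g\,A(u_t)].$$

The functions

$$A_\theta(u):=\sqrt{1-u^2}\,\cos\Big(\theta\ln\frac{1+u}{1-u}\Big),\qquad\theta\in\mathbb R,$$

span a dense subspace of $\mathcal C$. Indeed, by uniqueness of Fourier transforms, an even finite signed measure on $(-1,1)$ which annihilates all of them is zero. Expanding $\Delta f\Delta g$ and using reversal gives

$$\mathcal E_t^{A_\theta}(f,g)=\mathcal A^\theta_t(f,g)-\mathcal A^\theta_t(fg,1).\tag{3.1}$$

**Lemma 3.1.** *For each $\theta$ there is a constant $C_\theta$, independent of $t$ and $f$, such that*

$$|\mathcal A^\theta_t(f)-\mathcal B_t(f)|\le C_\theta\Big(\|f\|_\infty\sqrt{\mathcal B_t(f)}+\|f\|^2_\infty\Big).\tag{3.2}$$

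*Moreover, $\mathcal D$ is dense in $L^2(\pi)$.*

*Proof.* We have $2\pi[f^2]=\lambda_t[(1-U_t)f(X_0)^2+(1+U_t)f(X_t)^2]$. Hence

$$t(\mathcal A^\theta_t(f)-\mathcal B_t(f))=\lambda_t\Big[\tfrac12U_t\,\Delta f\,(f(X_0)+f(X_t))+(1-A_\theta(U_t))f(X_0)f(X_t)\Big].$$

Since $1-A_\theta(u)=O(u^2)$, the Cauchy–Schwarz inequality and (2.1) give (3.2).

Let $f$ be continuous with values in $[0,1]$. Then $t\mathcal B_t(f)\to0$, so $t\mathcal A^0_t(f)\to0$. We use the notation of the proof of Proposition 2.2, with $\theta=0$ and rational times. With $F:=f\sqrt\rho$, we get $S_\delta F\to F$ in $L^2(m)$ as $\delta\to0$.

The real functions $G$ with $\langle G,(1-S_t)G\rangle=O(t)$ form a vector space containing $\sqrt\rho$ and $S_\delta F$. This space is stable under absolute values, because $S_t$ preserves positivity. It therefore contains $\min(S_\delta F,\sqrt\rho)$, which we write as $f_\delta\sqrt\rho$ with $0\le f_\delta\le1$. By monotonicity in $t$ and (3.2), $f_\delta\in\mathcal D$. Finally, $f_\delta\to f$ in $L^2(\pi)$. $\square$

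Call a sequence $(t_n,f_n)$ *admissible with limit $f$* if $t_n\to0$, the numbers $\|f_n\|_\infty$ and $\mathcal B_{t_n}(f_n)$ are bounded, and $f_n$ converges weakly in $L^2(\pi)$ to the bounded function $f$. The following is the central step.

**Proposition 3.2.** *For every $A\in\mathcal C$ there is a symmetric bilinear form $\mathcal E^A$ on $\mathcal D$ with the following property. If $(t_n,f_n)$ is admissible with limit $f$, then $f\in\mathcal D$ and, for every $g\in\mathcal D$,*

$$\lim_n\mathcal E^A_{t_n}(f_n,g)=\lim_ne^A_{t_n}(f_n,g)=\mathcal E^A(f,g).$$

*Proof.* By Proposition 2.2 and (3.2), the forms $\mathcal A_t^\theta$ increase on $\mathcal D$ to a finite form $\mathcal A^\theta$ as $t\downarrow0$. Also $K:=\sup_n\mathcal A^\theta_{t_n}(f_n)<\infty$. For fixed $t$, weak lower semicontinuity and monotonicity give

$$\mathcal A^\theta_t(f)\le\liminf_n\mathcal A_t^\theta(f_n)\le K.$$

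By (3.2), $f\in\mathcal D$.

When $t_n<t$, the form $\mathcal A^\theta_{t_n}-\mathcal A^\theta_t$ is nonnegative. Its Cauchy–Schwarz inequality gives

$$|\mathcal A^\theta_{t_n}(f_n,g)-\mathcal A^\theta_t(f_n,g)|^2\le K\big(\mathcal A^\theta(g)-\mathcal A^\theta_t(g)\big).$$

Letting $n\to\infty$ and then $t\to0$, we obtain $\mathcal A^\theta_{t_n}(f_n,g)\to\mathcal A^\theta(f,g)$.

The sequence $(t_n,f_ng)$ is admissible with limit $fg$, and $1\in\mathcal D$. So (3.1) shows that $\mathcal E^{A_\theta}_{t_n}(f_n,g)$ converges to

$$\mathcal E^{A_\theta}(f,g):=\mathcal A^\theta(f,g)-\mathcal A^\theta(fg,1).\tag{3.3}$$

The bound $|\mathcal E^A_t(f,g)|\le\|A\|_\infty\sqrt{\mathcal B_t(f)\mathcal B_t(g)}$ extends the convergence to all $A\in\mathcal C$ by density.

Finally, for every $\eta>0$ there is $C_\eta$ such that $|A(u)-A(v)|\le\eta+C_\eta(u-v)^2$. By (2.1),

$$|\mathcal E_{t_n}^A(f_n,g)-e^A_{t_n}(f_n,g)|\le\eta\sqrt{\mathcal B_{t_n}(f_n)\mathcal B_{t_n}(g)}+o(1).\qquad\square$$

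The next statement follows by a resolvent argument, given in the appendix. We say that functions converge *boundedly* if they are uniformly bounded and converge in $\pi$-probability.

**Proposition 3.3.** *Let $A\in\mathcal C$ be nonnegative with $A(0)>0$. The closure of $(\mathcal E^A,\mathcal D)$ is the Dirichlet form of a strongly continuous symmetric Markov semigroup $(T^A_s)$ on $L^2(\pi)$.*

*Let $K_t$ be Markov kernels, reversible with respect to finite measures $\pi_t\ll\pi$ with $\pi_t\to\pi$ in total variation. Assume that $t^{-1}\pi_t[f(g-K_tg)]$ is the form $\mathcal E^A_t(f,g)$, or the form $e^A_t(f,g)$. If $t\to0$, $nt\to s$ and $f_t\to f$ boundedly, then $K_t^nf_t\to T^A_sf$ boundedly.*

*Proof of Theorem 1.2.* Put $A(u):=(1-u)\,a\big(\frac{1+u}{1-u}\big)$. Then $A\in\mathcal C$ and $A(0)=a(1)$. The kernel of $\xi^t$ has the form $e^A_t$, with $\pi_t=\pi$. Let $\mathbb Q^a$ be the stationary law with semigroup $T^A_{s/a(1)}$. Proposition 3.2 gives the limit of the forms. Repeated use of Proposition 3.3 gives the convergence of $\mathbb E[\prod_if_i(Y^t_{s_i})]$ for bounded Borel functions $f_i$.

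It remains to prove tightness when $X$ is càdlàg. Fix $T$ and run $n:=\lceil T/(a(1)t)\rceil$ steps, recording which are accepted. Let $\alpha(x)$ be the probability of acceptance from $x$. Consider a comparison chain in which a step from $x$ is accepted with the same probability, but an accepted step has law $P_t(x,\cdot)$.

Put $\varphi(z):=z\ln z-z+1$. By stationarity, the relative entropy of the true chain with respect to the comparison chain is

$$n\int a(r_t)\ln\frac{a(r_t)}{\alpha(x)}\,d\mu_t\le n\,a(1)\int\varphi\Big(\frac{a(r_t)}{a(1)}\Big)d\mu_t\le Cn\,\lambda_t[u_t^2].$$

We used $\varphi(z)\le(z-1)^2$ and $|a(r_t)-a(1)|\le C|u_t|$. By (2.1), this entropy is bounded as $t\to0$.

Let $\zeta_0,\zeta_1,\dots$ list the starting point and the accepted positions, the list being continued according to $P_t$ after step $n$. For the comparison chain, this list is distributed as $(X_{jt})_{j\ge0}$. So $(\zeta_{\lfloor s/t\rfloor})_s$ has bounded relative entropy with respect to $(X_{t\lfloor s/t\rfloor})_s$. The latter process converges to $X$ in the Skorokhod topology. By the entropy inequality, the former is tight along any sequence $t\to0$.

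Let $N_j$ count the acceptances in the first $j$ steps. The process $N_j-\sum_{i<j}\alpha(\xi_i^t)$ is a martingale with variance at most $j$, and $\pi[|\alpha-a(1)|]\to0$. Hence $t\max_{j\le n}|N_j-a(1)j|\to0$ in probability. Since $\xi_j^t=\zeta_{N_j}$ and $N$ increases by unit steps, $Y^t$ is obtained from $(\zeta_{\lfloor s/t\rfloor})_s$ on $[0,T]$ by a continuous increasing time change which tends uniformly to the identity in probability. Tightness follows. $\square$

**Remark 3.4.** The functions $f_i$ were only required to be bounded and measurable. The convergence therefore extends to any fixed initial law absolutely continuous with respect to $\pi$, with the same limiting semigroup.

## 4. Entropy minimization under domination

In this section the time parameters $s$ and $t$ in estimates are integer powers of $2$. For finite measures put

$$\mathrm D(\alpha|\beta):=\int\varphi\Big(\frac{d\alpha}{d\beta}\Big)d\beta,\qquad \mathrm{Hel}^2(\alpha,\beta):=\int\big(\sqrt{d\alpha}-\sqrt{d\beta}\big)^2,$$

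with $\mathrm D=\infty$ unless $\alpha\ll\beta$. The quantity $\mathrm{Hel}$ is a distance, and $\mathrm{Hel}^2$ is bounded both by $\mathrm D$ and by the total variation norm of $\alpha-\beta$.

When the coordinate process is continuous in measure under $\alpha$ and $\beta$, each quantity is the supremum of its values on finite sets of dyadic times. Both are then lower semicontinuous at $\alpha$ for the convergence of these marginals.

If $\alpha$ is a measure on $S^{[0,t]}$ with $\alpha^*=\alpha$, then $\mathrm D(\alpha|\mathbb P_t)=\mathrm D(\alpha|\mathbb P^*_t)$. Averaging the two expressions gives

$$\mathrm D(\alpha|\mathbb P_t)=H(t)+\mathrm D(\alpha|\mathbb G_t).\tag{4.1}$$

This is the path space form of the computation behind Theorem 1.4 of Diaconis and Miclo (2009). It shows that $\widetilde d\ge I$ on $\mathcal L(\pi)$. From now on $I<\infty$.

We interpolate between the minimum and the geometric mean. For $\epsilon\in[0,\infty]$ let

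$$k_\epsilon(\sigma):=\min(1,e^{\epsilon-|\sigma|/2}),\qquad \mathbb G_t^\epsilon:=k_\epsilon(\Sigma_t)\,\mathbb G_t .$$

Thus $\mathbb G^\infty_t=\mathbb G_t$, and $\mathbb G^\epsilon_t=\mathbb G_t\wedge e^\epsilon\mathbb P_t\wedge e^\epsilon\mathbb P^*_t$ for finite $\epsilon$. We can write $\mathbb G_t^\epsilon=A^\epsilon(U_t)\lambda_t$ with $A^\epsilon\in\mathcal C$ and $A^\epsilon(0)=1$. Let $\mathbb Q^{(\epsilon)}\in\mathcal L(\pi)$ be the law with semigroup $T^{A^\epsilon}$. Then $\mathbb Q^{(0)}=\mathbb Q$.

**Lemma 4.1.** *Fix $s$ and $\epsilon$. For $t=s/n$ put $c_t:=\mathbb G^\epsilon_t[1]$ and $\Pi_{s,n}:=\prod_{j=0}^{n-1}k_\epsilon(\Sigma_t\circ\vartheta_{jt})$. There are finite measures $\gamma_n$ on $S^{[0,s]}$, whose marginals at dyadic times converge to those of $\mathbb Q_s^{(\epsilon)}$, such that*

$$\mathrm D(\gamma_n|\mathbb P_s)\le n\,\mathrm D(\mathbb G^\epsilon_t|\mathbb P_t),\tag{4.2}$$

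$$\mathrm D(\gamma_n|\Pi_{s,n}\mathbb G_s)\le n(1-c_t)-(1-\mathbb G_s[\Pi_{s,n}]).\tag{4.3}$$

*Proof.* Let $w:=k_\epsilon(\Sigma_t)\sqrt{R_t}$ and $\alpha(x):=\mathbb E^x[w]$. Both are square integrable. Put

$$\gamma_n:=\frac{\prod_{j=0}^{n-1}w\circ\vartheta_{jt}}{\prod_{j=1}^{n-1}\alpha(X_{jt})}\,\mathbb P_s,$$

with $0/0=0$. Both endpoint marginals of $\mathbb G^\epsilon_t$ equal $\alpha\pi$. Hence each of the $n$ pieces of the trajectory has distribution $\mathbb G_t^\epsilon$ under $\gamma_n$. The skeleton $(X_{jt})$ is a stationary chain, reversible for $\alpha\pi$, with form $\mathcal E_t^{A^\epsilon}$. By (2.1), $\pi[|\alpha-1|]\le\|\mathbb G^\epsilon_t-\mathbb P_t\|\to0$. So Proposition 3.3 gives the convergence.

The mass of $\gamma_n$ is $c_t=\pi[\alpha]$, and $-\pi[\alpha\ln\alpha]\le1-c_t$. Therefore

$$\mathrm D(\gamma_n|\mathbb P_s)=n\,\mathbb E[w\ln w]-(n-1)\pi[\alpha\ln\alpha]+1-c_t\le n\big(\mathbb E[w\ln w]+1-c_t\big),$$

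which is (4.2). By Lemma 2.1, $\prod_j(w\circ\vartheta_{jt})\,\mathbb P_s\le\Pi_{s,n}\mathbb G_s$. Hence

$$\mathrm D(\gamma_n|\Pi_{s,n}\mathbb G_s)\le-(n-1)\pi[\alpha\ln\alpha]-c_t+\mathbb G_s[\Pi_{s,n}],$$

which gives (4.3). $\square$

*Proof of Proposition 1.1.* For $\epsilon=\infty$, the right side of (4.2) is $nH(t)\le sI$, by (4.1). Lower semicontinuity gives $\widetilde d(\mathbb Q^{(\infty)})\le I$. Together with Lemma 2.3 and the bound $\widetilde d\ge I$, this proves the proposition. $\square$

Using (4.1) once more, we obtain

$$\mathrm{Hel}^2(\mathbb Q^{(\infty)}_t,\mathbb G_t)\le tI-H(t)=o(t).\tag{4.4}$$

To extend this to finite $\epsilon$, we need some regularity of likelihood ratios.

**Lemma 4.2.** *Let $\mathbb Y\in\mathcal L(\pi)$ have finite discrepancy, and put $\Lambda:=\ln Z$. Under $\mathbb Y$, the processes $\Lambda$ and $\Sigma$ are additive and have càdlàg versions. For each $\eta>0$, the number of intervals of a dyadic partition of $[0,1]$ on which one of them oscillates by more than $\eta$ is bounded by an integrable variable independent of the partition.*

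*Proof.* The Markov property and stationarity give $Z_{u+v}=Z_u\,(Z_v\circ\vartheta_u)$. Hence $\mathbb E|Z_{u+v}-Z_u|=\mathbb E|Z_v-1|$, which tends to $0$ with $v$ by Pinsker's inequality. So $Z$ has a càdlàg version with no fixed discontinuity. Under $\mathbb Y$, this version is locally bounded away from zero.

Let $\tau_0:=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $\Lambda$ has moved by more than $\eta/2$, truncated at $1$. Write $\delta_j:=\Lambda_{\tau_{j+1}}-\Lambda_{\tau_j}$. Optional stopping gives $\mathbb Y[e^{-\delta_j}]\le1$. Thus

$$\sum_{j<l}\mathbb Y[\delta_j+e^{-\delta_j}-1]\le\mathbb Y[\Lambda_{\tau_l}]\le\widetilde d(\mathbb Y).$$

The function $x+e^{-x}-1$ is nonnegative, and bounded below by a positive constant for $|x|\ge\eta/2$. So the number of distinct times $\tau_j$ is integrable. If $\Lambda$ oscillates by more than $\eta$ on $[u,v]$, then $(u,v]$ contains one of these times. This proves the claim for $\Lambda$.

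Reversibility gives $Z_u\mathbb P_u=(Z_u\circ\iota_u)\mathbb P^*_u$. Hence, $\mathbb Y$-almost surely,

$$\Sigma_u=\Lambda_u-\Lambda_u\circ\iota_u=\Lambda_u-(\Lambda_1-\Lambda_{1-u})\circ\iota_1,\qquad u\le1.$$

Since $\iota_1$ preserves $\mathbb Y_1$, the claims for $\Sigma$ follow after taking right limits. $\square$

Let $F\ge0$ be bounded, continuous and zero near the origin. By stationarity, $t^{-1}\mathbb Y[F(\Lambda_t)]$ is the expected sum of $F$ over the increments of a dyadic partition of $[0,1]$. By dominated convergence, it tends to $\mathbb Y[\sum_{u\le1}F(\Lambda_u-\Lambda_{u-})]$. In particular,

$$\mathbb Y\text{ is dominated}\iff\mathbb Y[\Lambda_t>\eta]=o(t)\text{ for every }\eta>0.\tag{4.5}$$

The same argument applies to $\Sigma$. Let $\nu$ be the intensity, per unit time, of the jumps of $\Sigma$ under $\mathbb Q^{(\infty)}$. Then (4.4) yields

$$t^{-1}\mathbb G_t[F(\Sigma_t)]\to\nu[F].\tag{4.6}$$

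Define $d_\epsilon:=I+\nu[\varphi(k_\epsilon)]$. By (4.1), (4.2) and (4.6),

$$\widetilde d(\mathbb Q^{(\epsilon)})\le d_\epsilon\qquad(\epsilon>0).\tag{4.7}$$

We also have $\mathbb G_t[\cosh(\Sigma_t/2)-1]\le H(t)$. The bound $\varphi(k)\le(1-k)^2/(2k)$ for $0<k\le1$ gives $\varphi(k_\epsilon(\sigma))\le\cosh(\sigma/2)-1$. So $d_\epsilon$ increases to $d_0\le2I$ as $\epsilon\downarrow0$.

**Lemma 4.3.** *For $0<\epsilon<\infty$, $\mathrm{Hel}^2(\mathbb Q_s^{(\epsilon)},\mathbb G_s^\epsilon)=o(s)$.*

*Proof.* We first show that

$$b(s):=\limsup_n\mathbb G_s\big[|\Pi_{s,n}-k_\epsilon(\Sigma_s)|\big]=o(s).$$

By (4.4), it suffices to prove this with $\mathbb Q^{(\infty)}$ in place of $\mathbb G_s$. Since $k_\epsilon=1$ near $0$, the product $\Pi_{s,n}$ then converges almost surely to $\Pi_s:=\prod_{u\le s}k_\epsilon(\Sigma_u-\Sigma_{u-})$. By stationarity,

$$s^{-1}\mathbb Q^{(\infty)}\big[|\Pi_s-k_\epsilon(\Sigma_s)|\big]=\mathbb Q^{(\infty)}\Big[\sum_{0\le j<1/s}|\Pi_s-k_\epsilon(\Sigma_s)|\circ\vartheta_{js}\Big].$$

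A term of the sum vanishes unless $\Sigma$ oscillates by more than $2\epsilon$ on its interval. For a fixed trajectory and small $s$, each such interval contains exactly one jump larger than $\epsilon$ in absolute value, and its increment is close to that jump. So the sum tends to zero almost surely, and Lemma 4.2 provides domination.

By (4.6), $(1-c_t)/t\to\beta:=I+\nu[1-k_\epsilon]$. Hence (4.3) gives

$$\limsup_n\mathrm D(\gamma_n|\Pi_{s,n}\mathbb G_s)\le s\beta-(1-c_s)+b(s)=o(s).$$

The triangle inequality then shows that $\limsup_n\mathrm{Hel}^2(\gamma_n,\mathbb G^\epsilon_s)=o(s)$. We conclude by lower semicontinuity. $\square$

The next inequality is of Pythagorean type, in the sense of Csiszár (1975).

**Lemma 4.4.** *Let $0<\epsilon<\infty$. If $\mathbb Y\in\mathcal L(\pi)$ has finite discrepancy and $\mathbb Y[\Lambda_t>\epsilon]=o(t)$, then*

$$\mathrm{Hel}^2(\mathbb Y_s,\mathbb Q^{(\epsilon)}_s)\le s\,\big(\widetilde d(\mathbb Y)-d_\epsilon\big).$$

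*Proof.* Let $y,p,p^*,g,g_\epsilon$ be the densities of $\mathbb Y_t,\mathbb P_t,\mathbb P_t^*,\mathbb G_t,\mathbb G^\epsilon_t$ with respect to $\lambda_t$. Put $E:=\{y>e^\epsilon\min(p,p^*)\}$. By reversibility, $\mathbb Y_t[E]=o(t)$. For every $K>0$,

$$\mathbb G_t[E]\le e^{K/2}\,\mathbb Y_t[E]+\frac{H(t)}{\cosh(K/2)-1},$$

so $\mathbb G_t[E]=o(t)$ as well.

We have $\mathbb Y_t\ll\mathbb G_t$ by (4.1). Where $g>0$,

$$g\,\varphi(y/g)=g\,\varphi(g_\epsilon/g)+g_\epsilon\varphi(y/g_\epsilon)+(y-g_\epsilon)\ln(g_\epsilon/g).$$

Outside $E$ the last term is nonnegative, since $g_\epsilon<g$ implies $y\le g_\epsilon$ there. So outside $E$ the left side is at least $g\varphi(g_\epsilon/g)+(\sqrt y-\sqrt{g_\epsilon})^2$. This expression is at most $2g+y$, whose integral over $E$ is $o(t)$. Integrating and using (4.1) and (4.6), we find

$$t\,\widetilde d(\mathbb Y)\ge t\,d_\epsilon+\mathrm{Hel}^2(\mathbb Y_t,\mathbb G^\epsilon_t)-o(t).$$

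By Lemma 4.3, $\limsup_{t\to0}t^{-1}\mathrm{Hel}^2(\mathbb Y_t,\mathbb Q^{(\epsilon)}_t)\le\widetilde d(\mathbb Y)-d_\epsilon$.

It remains to see that this ratio does not increase when $t$ is doubled. Let $\kappa(x)$ be the Hellinger affinity of the two laws on $[0,t]$, given $X_0=x$. Under either law on $[0,2t]$, the two halves of the trajectory, read outward from the midpoint, are conditionally independent copies of the process. The affinity on $[0,2t]$ is therefore $\pi[\kappa^2]\ge2\pi[\kappa]-1$, which is the required inequality. $\square$

*Proof of Theorem 1.3.* We have $\mathcal E^{A^0}\le\mathcal E^{A^\epsilon}\le e^\epsilon\mathcal E^{A^0}$. So the resolvents, and hence the finite-dimensional distributions, of $\mathbb Q^{(\epsilon)}$ converge to those of $\mathbb Q$ as $\epsilon\to0$. By (4.7), $\widetilde d(\mathbb Q)\le d_0\le2I$.

*Domination.* Since $\mathbb G^\epsilon_t\le e^\epsilon\mathbb P_t$, any $\mathbb Y$ of finite discrepancy satisfies

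$$\big(1-e^{(\epsilon-\eta)/2}\big)^2\,\mathbb Y[\Lambda_t>\eta]\le\mathrm{Hel}^2(\mathbb Y_t,\mathbb G^\epsilon_t)\qquad(\eta>\epsilon).\tag{4.8}$$

With Lemma 4.3, this shows that $\mathbb Q^{(\epsilon')}$ satisfies the hypothesis of Lemma 4.4 whenever $0<\epsilon'<\epsilon$. Apply that lemma and let $\epsilon'\to0$ to get

$$\mathrm{Hel}^2(\mathbb Q_s,\mathbb Q^{(\epsilon)}_s)\le s(d_0-d_\epsilon).$$

Now use (4.8) for $\mathbb Y=\mathbb Q$, together with Lemma 4.3. For $\epsilon\le\eta/2$,

$$\limsup_{t\to0}t^{-1}\mathbb Q[\Lambda_t>\eta]\le(1-e^{-\eta/4})^{-2}(d_0-d_\epsilon).$$

The right side tends to zero with $\epsilon$. By (4.5), $\mathbb Q\in\mathcal L(\pi,X)$.

*Assertion 1.* If $\mathbb Y\in\mathcal L(\pi,X)$, Lemma 4.4 applies for every $\epsilon>0$. In the limit $\epsilon\to0$,

$$\mathrm{Hel}^2(\mathbb Y_s,\mathbb Q_s)\le s\big(\widetilde d(\mathbb Y)-d_0\big).$$

Taking $\mathbb Y=\mathbb Q$ shows that $\widetilde d(\mathbb Q)=d_0$. Minimality and uniqueness follow.

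*Assertion 2.* For $\mathbb Y\in\mathcal L(\pi,X)$ and $\epsilon>0$, we have $\mathbb Y_t\le e^\epsilon\mathbb G_t^0$ outside a set of $\mathbb Y_t$-measure $o(t)$. Hence, for $f\in\mathcal D$,

$$\lim_{t\to0}\frac1{2t}\mathbb Y[(\Delta f)^2]\le e^\epsilon\,\mathcal E^{A^0}(f).$$

The left side is the Dirichlet form of $\mathbb Y$. Let $\epsilon\to0$, and recall that $\mathcal D$ is a core for the form of $\mathbb Q$. $\square$

## 5. On the diffusion and reversible situations

We shall use the following consequence of the continuity of $A\in\mathcal C$ at $0$. Suppose that, along some sequence $t\to0$,

$$\lambda_t[|U_t|>\eta]=o(t)\quad\text{for every }\eta>0.\tag{5.1}$$

Then $\mathcal E_t^A(f)-A(0)\mathcal B_t(f)\to0$ along this sequence, for $f\in\mathcal D$. So $\mathcal E^A=A(0)\,\mathcal E^{A_0}$, where $A_0(u)=\sqrt{1-u^2}$, and all acceptance rules have the limit $\mathbb Q^{(\infty)}$.

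*Proof of Corollary 1.4.* Let $\mathbb Y\in\mathcal L(\pi)$ have finite discrepancy. Its density $Z$ is continuous. Let $\tau$ be the first time at which $|\ln Z|=\eta$. Lemma 4.2, stationarity and dominated convergence give $\mathbb Y[\tau\le t]=o(t)$ along powers of $2$. Since $Z_\tau\ge e^{-\eta}$, we also have $\mathbb P[\tau\le t]=o(t)$.

So each of $\mathbb Y_t$ and $\mathbb P_t$ is at most $e^\eta$ times the other, up to a measure of mass $o(t)$. As $\eta$ is arbitrary, the Dirichlet form of $\mathbb Y$ at any bounded $f$ equals $\lim_n\mathcal B_{2^{-n}}(f)\in[0,\infty]$. This determines $\mathbb Y$. By reversal, the same comparison holds between $\mathbb Y_t$ and $\mathbb P_t^*$. This gives (5.1). $\square$

Suppose now that $X$ is reversible with respect to a $\sigma$-finite measure $m$, with Dirichlet form $\mathcal F$, and that $\pi=\psi^2m$ with $\psi\ge0$. Then $\mathbb G_t=\psi(X_0)\psi(X_t)\mathbb P^m_t$, so

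$$\mathcal A^0_t(f)=\mathcal F_t(f\psi),\qquad\text{where }\ \mathcal F_t(F):=t^{-1}m[F(F-P_tF)].$$

Consequently $I=\mathcal F(\psi)$. When this is finite, $\mathcal D$ consists of the bounded $f$ with $\mathcal F(f\psi)<\infty$, and (3.3) becomes the familiar ground state formula

$$\mathcal E^{A_0}(f,g)=\mathcal F(f\psi,g\psi)-\mathcal F(fg\psi,\psi).\tag{5.2}$$

*Proof of Corollary 1.5.* Here $\psi=\sqrt\rho$ and $\mathcal F(F)=\frac12m[|DF|^2]$, so $I<\infty$. Martingales are continuous by the Itô representation theorem. Theorem 1.2 and Corollary 1.4 therefore apply. The limit has continuous paths because it is locally absolutely continuous with respect to $\mathbb P$.

Let $f$ be a test function, $g\in\mathcal D$ and $G:=g\psi\in H^1(m)$. By (5.2) and an integration by parts,

$$\mathcal E^{A_0}(f,g)=\tfrac12m\big[\langle Df,\psi\,DG-G\,D\psi\rangle\big]=-\pi\Big[g\Big(Lf+\Big\langle\frac{D\psi}\psi,Df\Big\rangle\Big)\Big].$$

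Since $|D\psi|/\psi\in L^2(\pi)$ and $\mathcal D$ is a core, this identifies the generator on $f$, with $D\ln\rho:=2D\psi/\psi$.

If a bounded drift is added, the logarithm of the Girsanov density has exponential moments of all orders. By the entropy inequality, the law just obtained still has finite discrepancy. Martingales are still continuous, so Corollary 1.4 shows that this law is still the limit. $\square$

**Remark 5.1.** Let $X$ be a symmetric Lévy process on $\mathbb R^d$ without Gaussian part, with Lévy measure $J$. Let $\pi=\rho\,dx$ with $\mathcal F(\sqrt\rho)<\infty$. For the isotropic $\alpha$-stable process this means $\sqrt\rho\in H^{\alpha/2}$. On $\mathcal D$, the form of the Metropolis limit is $\frac12\int\Phi\,dJ$, where

$$\Phi(z):=\int(f(x+z)-f(x))^2\min(\rho(x),\rho(x+z))\,dx .$$

Indeed, writing $\delta_z$ for the increment under translation by $z$, we have

$$0\le\Phi(z)\le\Psi(z):=2\|\delta_z(f\psi)\|_2^2+2\|f\|_\infty^2\|\delta_z\psi\|_2^2 .$$

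Both functions are bounded and continuous. The measures $P_t(0,\cdot)/t$ converge to $J$ away from the origin, and their integrals of $\Psi$ converge to $\int\Psi\,dJ<\infty$. Fatou's lemma, applied to $\Phi$ and to $\Psi-\Phi$, gives the claim.

*Proof of Theorem 1.6.* We use a time change of the snapping out Brownian motion of Lejay (2016), and a target whose density oscillates at the junction.

*The process.* Let $S:=[0,1]\times\{-,+\}$. For $j\ge2$ choose $\tau_j\in(0,1)$ with $\omega\ge2j^2$ on $(0,\tau_j]$. Let $m$ be a probability measure on $S$, equivalent to length, such that $m[x\le1/j]\le\tau_j/j$ for $j\ge2$. Write $\delta f:=f(0,+)-f(0,-)$ and

$$\mathcal F(f):=\int_S(f')^2\,dx+(\delta f)^2,\qquad f\in H^1(S).$$

This is a conservative regular Dirichlet form on $L^2(m)$ for which points have positive capacity. Let $X$ be its Hunt process (Fukushima, Oshima and Takeda, 2011).

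*The target.* Put $b_j(x,\pm):=(1-jx)_+$. For $j\ge2$ and $t\le1$,

$$\mathcal F_t(b_j)\le\min\big(2j,\ \tau_j/(jt)\big)\le\omega(t)/j .$$

Given an increasing sequence $j_k\ge4^k$, define

$$\psi_n:=1+\sum_{k=1}^n(-1)^{k+1}b_{j_k},$$

and let $\psi$ be the limit on $\{x>0\}$. All these functions take values in $[1,2]$. Let $\pi_n$ and $\pi$ be the probability measures proportional to $\psi_n^2m$ and $\psi^2m$. The triangle inequality gives $\sqrt{\mathcal F_t(\psi)}\le\sum_k2^{-k}\sqrt{\omega(t)}$. Thus $h(t)\le t\,\omega(t)$ for the target $\pi$.

*The limits for the targets $\pi_n$.* Theorem 1.2 applies to $\pi_n$, with $\mathcal D=H^1(S)$ up to null sets. The identity $(u-v)^4=4(u^3-v^3)(u-v)-3(u^2-v^2)^2$ and the relation $\delta\psi_n=0$ give

$$\lim_{t\to0}\frac1{2t}\mathbb E^m[(\Delta\psi_n)^4]=4\mathcal F(\psi_n^3,\psi_n)-3\mathcal F(\psi_n^2)=0 .$$

So (5.1) holds and the limiting form is given by (5.2). Let $F(x,\pm):=\pm1$, and let $v_n$ be its image under the $1$-resolvent of the limit. It is characterized by

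$$m[(v_n-F)g\psi_n^2]+\int_Sv_n'g'\psi_n^2\,dx+c_n\,\delta v_n\,\delta g=0,\qquad g\in H^1(S),$$

where $c_n:=\psi_n(0,\pm)^2$ is $4$ for odd $n$ and $1$ for even $n$.

The sequence $(v_n)$ is bounded in $H^1$. Along odd and even indices, it converges weakly in $H^1$, hence uniformly, to the solutions $v^{(4)}$ and $v^{(1)}$ of the same equation with $\psi$ in place of $\psi_n$ and with $c=4$ and $c=1$. These solutions differ. Otherwise their common value $v$ would satisfy $\delta v=0$, and would solve the equation with $c=0$. The solution of that equation is $F$, and $\delta F=2$.

*The choice of the $j_k$.* Suppose that $j_1,\dots,j_n$ are fixed. Choose $t_n\le1/n$ so that, for the Metropolis kernel $K_t$ with target $\pi_n$ and $t=t_n$, the function

$$\sum_{l\ge0}t(1+t)^{-l-1}K_t^lF\tag{5.3}$$

is within $1/n$ of $v_n$ in $L^2(m)$. This is possible by Proposition 3.3.

Whatever the later choices, $\psi=\psi_n$ on $\{x\ge1/j_{n+1}\}$. So the Metropolis kernels for $\pi$ and $\pi_n$ differ by $O(m[x\le1/j_{n+1}])$, in total variation averaged over $m$. Both have invariant laws comparable to $m$. As $t_n$ is fixed, we can take $j_{n+1}$ so large that (5.3), for the target $\pi$ and $t=t_n$, is within $2/n$ of $v_n$.

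For the target $\pi$, the functions (5.3) thus have two distinct limit points as $t\to0$. If the two-dimensional distributions of $Y^t$ converged, then by dominated convergence so would the $\pi$-integrals of (5.3) against all continuous functions. This is a contradiction. $\square$

## Appendix: from forms to Markov chains

We prove Proposition 3.3. The argument adapts the resolvent approach to Mosco convergence to uniformly bounded sequences. Write $\mathcal E_t$ for the form of $K_t$, and $\mathcal E:=\mathcal E^A$. Since $A(u)+u^2$ is bounded below by a positive constant, (2.1) gives

$$\mathcal B_t(f)\le C\big(\mathcal E_t(f)+\|f\|_\infty^2\big).\tag{A.1}$$

*Resolvents.* For $\beta>0$ let $V^t_\beta:=(\beta+(1-K_t)/t)^{-1}$, so that $\beta V_\beta^t$ is a Markov kernel. Let $f_t\to f$ boundedly. The uniformly bounded functions $v_t:=V^t_\beta f_t$ satisfy

$$\beta\pi_t[v_tg]+\mathcal E_t(v_t,g)=\pi_t[f_tg]$$

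for all bounded $g$. Taking $g=v_t$ and using (A.1), we see that every weakly convergent subsequence is admissible. By Proposition 3.2, its limit $v$ belongs to $\mathcal D$ and satisfies

$$\beta\pi[vg]+\mathcal E(v,g)=\pi[fg],\qquad g\in\mathcal D.\tag{A.2}$$

This equation has at most one solution in $\mathcal D$, up to $\pi$-null sets. We call it $V_\beta f$. Moreover,

$$\beta\pi_t[(v_t-v)^2]+\mathcal E_t(v_t-v)=\pi_t[f_tv_t]-2\pi_t[f_tv]+\beta\pi_t[v^2]+\mathcal E_t(v)\longrightarrow0 .$$

So $V^t_\beta f_t\to V_\beta f$ boundedly. It follows that $(V_\beta)$ extends to a symmetric Markov resolvent on $L^2(\pi)$.

*The Dirichlet form.* Let $g\in\mathcal D$ and $g_\beta:=\beta V_\beta g$. By (A.2), $g_\beta$ minimizes $\beta\pi[(\,\cdot-g)^2]+\mathcal E(\cdot)$ on $\mathcal D$. Hence

$$\beta\pi[(g_\beta-g)^2]+\mathcal E(g_\beta)\le\mathcal E(g).$$

As $\mathcal D$ is dense, the resolvent is strongly continuous. Let $(T^A_s)$ be its semigroup and $\mathcal E'$ its Dirichlet form. By (A.2),

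$$\mathcal E'(g)=\lim_{\beta\to\infty}\beta\pi[(g-g_\beta)g]=\lim_{\beta\to\infty}\mathcal E(g_\beta,g).$$

For integer $\beta$, choose $t_\beta\le1/\beta$ so that $\mathcal E_{t_\beta}(g_\beta)$ and $\mathcal E_{t_\beta}(g_\beta,g)$ are within $1/\beta$ of $\mathcal E(g_\beta)$ and $\mathcal E(g_\beta,g)$. By (A.1), the sequence $(t_\beta,g_\beta)$ is admissible with limit $g$. Proposition 3.2 then gives $\mathcal E'(g)=\mathcal E(g)$. Since $\mathcal D$ contains the core $V_1(L^\infty(\pi))$, the form $\mathcal E'$ is the closure of $(\mathcal E,\mathcal D)$.

*Powers of the kernels.* By contraction and density, it suffices to treat $f_t=V_1^tg$ and $f=V_1g$ with $g$ bounded. The operator $(1-K_t)/t$ is self-adjoint on $L^2(\pi_t)$, with spectrum in $[0,2/t]$. As $t\to0$ and $nt\to s$,

$$\sup_{0\le x\le2/t}\frac{|(1-tx)^n-e^{-sx}|}{1+x}\longrightarrow0 .$$

The function $e^{-sx}/(1+x)$ is a uniform limit on $\mathbb R_+$ of polynomials in $1/(1+x)$. For every polynomial $q$, we know that $q(V_1^t)g\to q(V_1)g$ boundedly. The spectral theorem now gives $K_t^nV_1^tg\to T^A_sV_1g$ boundedly. $\square$
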